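# A Dichotomy for Locally Constrained Spanning Trees and for Boolean Edge CSPs with Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study spanning trees in which pairwise disjoint groups of edges must satisfy relations from a fixed finite set Γ of nonempty Boolean relations. This includes dependency, conflict and forcing constraints whose components come from a fixed finite list. For graphs with loops and parallel edges allowed, we prove that feasibility is polynomial if every relation of Γ is a delta-matroid, and NP-complete otherwise. More generally, our algorithm solves Boolean constraint systems in which each variable occurs at most twice and the constraints are arbitrary delta-matroids of bounded arity. Together with a hardness theorem of Feder from 2001, this completes the classification of such read-twice systems for all finite languages containing the two constants.*

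## 1. Introduction

Very small constraints on edges can make it hard to find a spanning tree. Conflicts are tractable when they form a matching or disjoint cliques, and hard when they form paths on three vertices [Darmann et al. 2011, Zhang et al. 2011]. Dependencies are hard when they form arborescences of height 2 [Viana and Campêlo], and tractable when they form an oriented matching [Viana et al. 2020]. We determine the exact boundary for constraints of bounded size.

Let $\Gamma$ be a finite set of nonempty Boolean relations. An instance of CST($\Gamma$) is a graph $G$, possibly with loops and parallel edges, and a collection of pairwise disjoint lists of distinct edges, each labelled by a relation of $\Gamma$. We ask for a spanning tree whose incidence vector satisfies all these relations. For example, in the least-dependency problem each component of the dependency digraph gives one relation: a chosen edge that has in-neighbors must have a chosen in-neighbor.

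Write $x+S$ for the tuple $x$ with the coordinates in $S$ flipped, and $\Delta(x,y)$ for the set of coordinates where $x$ and $y$ differ. A nonempty relation $R$ is a *delta-matroid* if, for all $x,y\in R$ and $e\in\Delta(x,y)$, there is $f\in\Delta(x,y)$, possibly equal to $e$, with $x+\{e,f\}\in R$. It is *even* if the number of ones has the same parity in all its members. We show that CST($\Gamma$) is polynomial if $\Gamma$ consists of delta-matroids, and NP-complete otherwise. We treat feasibility only, not minimum weight.

Relations given by dependencies are seldom even, which leads to a long-standing problem. In a Boolean *edge CSP*, each variable occurs at most twice. For languages with constants, this restriction can remove NP-hardness only if all relations are delta-matroids [Feder 2001]. To our knowledge, it has remained open whether delta-matroids are always tractable. Algorithms are known for general factors [Cornuéjols 1988], for linear matroids and delta-matroids [Lovász 1980, Geelen et al. 2003], and for other special classes [Feder 2001, Dalmau and Ford 2003, Feder and Ford 2006]. The closest result handles explicitly listed delta-matroids that are even or, more generally, efficiently coverable [Kazda et al. 2018]. We handle all delta-matroids of bounded arity, even in the presence of a spanning tree constraint.

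Our search may miss solutions, but when it fails it proves that every solution can be modified in a prescribed way. We apply it to instances where such a modification is impossible. Several ingredients have predecessors. Our clusters play the role of blossoms [Edmonds 1965]. We store near-solutions instead of contracting, as in a matching algorithm of [Lovász and Plummer 1986]. Augmenting walks, and guessing the constraint whose parity changes, appear in [Cornuéjols 1988, Kazda et al. 2018].

## 2. NP-completeness

Suppose that $R\in\Gamma$ is not a delta-matroid. Choose $x,y,e$ violating the definition, with $\Delta=\Delta(x,y)$ minimal. Then $|\Delta|\ge3$. Moreover, $y$ is the only member of $R$ that agrees with $x$ outside $\Delta$ and differs from it on $e$. Pick two further coordinates $f,g\in\Delta$.

We reduce from 3-Dimensional Matching [Garey and Johnson 1979], assuming that every element lies in a triple. Take one copy of $R$ for each triple, with a new edge for each coordinate. Build $G$ by gluing the following blocks at one vertex.

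- A coordinate outside $\Delta$ is a pendant edge if its value in $x$ is 1, and a loop otherwise.
- A coordinate in $\Delta\setminus\{e,f,g\}$ is parallel to a new unconstrained edge.
- For each element of the first ground set, collect the edges $e$ of the triples containing it. They form a parallel class if $y_e=1$, and a cycle if $y_e=0$. Do the same with $f$ and $g$ for the other two ground sets.

In each block of the last kind, a spanning tree gives exactly one edge its value in $y$. A perfect matching yields a feasible tree by using $y$ on its triples and $x$ on the others. Conversely, given a feasible tree, select the triples whose edge $e$ has value $y_e$. They cover the first ground set exactly. Each carries the whole tuple $y$, so they are also disjoint in the other two sets. This proves the following theorem.

**Theorem 1** *If some relation of $\Gamma$ is not a delta-matroid, then CST($\Gamma$) is NP-complete, even if every block of $G$ is a loop, a cycle or a parallel class.*

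## 3. Polynomial cases

A relation is *even binary* if it equals $\{x+S: M[S]\text{ is nonsingular}\}$ for a tuple $x$ and a symmetric matrix $M$ over GF(2) with zero diagonal. Here $M[S]$ is a principal submatrix. Such relations are even delta-matroids [Bouchet 1988].

**Theorem 2** *Fix $k$. Consider Boolean constraint systems in which each variable occurs at most twice, and each constraint is either a listed delta-matroid of arity at most $k$ or an even binary relation given by $x$ and $M$. A deterministic polynomial-time algorithm finds a solution or decides that none exists.*

The spanning trees of a connected graph form an even binary relation. Take a spanning tree as $x$, and let $M$ join each non-tree edge to the tree edges of its fundamental cycle. Theorems 1 and 2 therefore give the classification.

**Corollary 1** *For every finite set $\Gamma$ of nonempty Boolean relations, CST($\Gamma$) is polynomial if all relations of $\Gamma$ are delta-matroids, and NP-complete otherwise.*

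Feder proved that the edge CSP of $\Gamma$ is NP-hard whenever $\Gamma$ contains both unary constants, contains a relation that is not a delta-matroid, and has an NP-hard unrestricted CSP [Feder 2001]. With the dichotomy of [Schaefer 1978], we obtain a second classification.

**Corollary 2** *Let $\Gamma$ be a finite set of nonempty Boolean relations containing both unary constants. Its edge CSP is polynomial if $\Gamma$ lies in one of Schaefer's tractable classes or consists of delta-matroids. Otherwise it is NP-complete.*

The rest of the section proves Theorem 2. Call listed constraints *small* and those given by matrices *large*. A *free* constraint is a unary one that allows both values. We assume $k\ge3$. By adding free and equality constraints, we also assume that each of the $m$ variables occurs in exactly two distinct constraints. The relation of a constraint $v$ is $R_v$, and $y_v$ is the restriction of an assignment $y$ to its variables.

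### 3.1. Circuits and walks

We regard a tuple as a set of *literals*, that is, pairs (coordinate, value). Its subsets are *partial tuples*. For a delta-matroid $R$, let $n_R(\sigma)$ be the least number of literals of $\sigma$ missing from a member of $R$. We call $\sigma$ *independent* if $n_R(\sigma)=0$. A *circuit* is a minimal dependent partial tuple. A *face* of $R$ is obtained by fixing some coordinates and deleting them.

We use two standard facts [Bouchet 1997, Bouchet and Cunningham 1995].

- The independent subsets of any tuple form a matroid with nullity function $n_R$.
- Nonempty faces, projections, products and compositions of delta-matroids are delta-matroids. A composition identifies the shared coordinates of two relations and then deletes them.

In particular, if $n_R(y)=1$, then $y$ contains a unique circuit, and $y+a$ is independent exactly when $a$ lies in that circuit.

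More generally, suppose that $a$ lies in a circuit contained in $y$. For every partial tuple $\tau$ on other coordinates,
$$n_R((y+a)\cup\tau)=n_R(y\cup\tau)-1. \tag{1}$$
Indeed, deleting the literal on $a$ lowers the nullity by one, and one of the two values of $a$ attains this lower nullity.

An assignment $y$ is a *state* if $\sum_v n_{R_v}(y_v)=1$. Its violated constraint is its *owner*. The variables of the circuit at the owner are its *exits*. A *step* flips an exit $e$. The result is a solution, or a state with exit $e$ owned by the other constraint containing $e$. Thus steps between states are reversible. A *walk* is a sequence of steps.

To *walk toward* an assignment $g$ is to keep flipping exits on which the current state differs from $g$. Within $m$ steps, this ends at a solution or at a state whose circuit is contained in $g$. If $g$ is a solution, the walk ends at a solution. If $g$ is a state, it ends at a solution or at a state with the same owner and circuit as $g$.

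The *parity vector* $\pi(y)$ of a state or solution lists the parities of the tuples $y_v$, inverted at the owner if there is one. A step between states preserves $\pi$. A step to a solution changes it only at the constraint entered.

**Lemma 1** *Let $y_0,\dots,y_l$ be a walk of states such that $y_l$ has an exit in $\Delta$, and let $y_0+\Delta$ be a state. For some $i\le l$, the sequence $y_0+\Delta,\dots,y_i+\Delta$ is a walk ending at a solution or at a state with an exit in $\Delta$.*

*Proof.* If $y_i+\Delta$ is a state without an exit in $\Delta$, its circuit is contained in $y_i$. The two states then have the same circuit. Hence $i<l$, and the next step can be copied. ∎

An instance is *covered* if, for each variable, we know a state having it as an exit.

**Lemma 2** *In a covered instance, let $y$ be a state and $y'$ a state or a solution. In polynomial time we can find a walk of length $O(m^2)$ from $y$ to $y'$ or to a solution.*

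*Proof.* If $y'$ is a solution, walk toward it. Otherwise let $\Delta=\Delta(y,y')$, and walk from $y$ toward a known state with an exit in $\Delta$. Unless a solution appears, Lemma 1 moves $y$ and $y'$ in parallel until $y'$ has an exit in $\Delta$. Flipping that exit shrinks $\Delta$. After at most $m$ rounds the two walks meet, and we join them. If either reaches a solution, we walk toward it from the original $y$. ∎

### 3.2. Patterns and clusters

A *pattern* on a set $c$ of coordinates is a set $Y$ of tuples on $c$, with a nonempty subset $C(y)\subseteq y$ for each $y\in Y$. Every coordinate must occur in some $C(y)$. Put
$$X=\{y+a: y\in Y,\ a\text{ occurs in }C(y)\}.$$
A delta-matroid on $c$ *fits* the pattern if it contains $X$ and none of its members contains a set $C(y)$. The sets $C(y)$ are then circuits of it. When $c$ is empty, fitting means being nonempty.

The pattern is *solid* if the following holds for every delta-matroid $A$ on $c\cup\{j\}$ whose projection on $c$ fits: $x\cup\{\ell\}\in A$ for all $x\in X$ and all independent literals $\ell$ on $j$.

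**Lemma 3** *Fix a solid pattern on $c$. Let $A$ be a delta-matroid on $c\cup F$, and let $\rho$ be a partial tuple on $F$ whose face has a fitting projection on $c$. Let $\tau$ be a partial tuple on $F$ compatible with $\rho$. Then, for $x\in X$, no circuit in $x\cup\tau$ meets $c$. For $y\in Y$, every circuit in $y\cup\tau$ that meets $c$ meets it in $C(y)$.*

*Proof.* We may assume $\rho\subseteq\tau$. Extend $\rho$ to a basis $\tau'$ of $\tau$, one literal at a time. By solidity, the projection of the face fits after each extension. So after contracting $\tau'$, or equivalently $\tau$, the set $x$ is independent and the only circuit in $y$ is $C(y)$. ∎

For large constraints we use the following standard description [Bouchet 1988]. Identify sets of literals with vectors over GF(2). Let $\langle\sigma,\tau\rangle$ count, modulo 2, the literals of $\sigma$ whose opposites lie in $\tau$.

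Let $R$ be given by $x$ and $M$. For each coordinate $a$, take the literal opposite to $x$ on $a$ together with the literals of $x$ on all $b$ with $M_{ab}=1$. These vectors span a self-orthogonal space $L(R)$ whose dimension is the arity. A partial tuple is dependent exactly when it contains a nonzero vector of $L(R)$. Pivoting represents $R$ with any of its members as $x$, and nonempty faces of $R$ are even binary.

A pattern on $c$ is *full* if its sets $C(y)$ span a space $L_c$ of dimension $|c|$.

**Lemma 4** *(a) Let $A$ be even binary on $c\cup F$, with projection on $c$ fitting a full pattern. Then $A$ is the product of a relation on $F$ and the relation $A_c$ of all tuples containing no nonzero vector of $L_c$.*

*(b) Let an even binary relation $R$ fit a pattern that is not full. We can construct an even binary $A$ witnessing that the pattern is not solid. Moreover, every circuit of $R$ spanned by the sets $C(y)$ is a circuit of the projection of $A$.*

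*Proof.* (a) We have $L_c\subseteq L(A)$, and $L_c$ is its own orthogonal complement among the vectors on $c$. Hence the part on $c$ of every vector of $L(A)$ lies in $L_c$. So $L(A)$ splits as a direct sum.

(b) Represent $R$ at some $x\in X$. Counting dimensions gives a nonempty $d\subseteq x$ orthogonal to all $C(y)$. Add to the matrix a row and column $j$ indicating the coordinates of $d$, and extend $x$ by $j=0$. This defines $A$, whose face $j=0$ is $R$. Every vector of $L(R)$ orthogonal to $d$ lies in $L(A)$. This proves the claim on circuits and shows that the projection fits. The literal $j=1$ is independent, but $x\cup\{j=1\}\notin A$. ∎

Let $P$ be a set of variables of an instance $I$, and let $P_v$ be its part in the constraint $v$. A *context* for $P$ is an assignment $z$ of the other variables that is independent at every constraint. The corresponding faces form an instance $I[z]$ on $P$.

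If a state of $I$ has an exit in $P$, its values outside $P$ form a context $z$. Its values on $P$ form a state of $I[z]$, whose circuit is the part in $P$ of the original circuit. Conversely, states of $I[z]$ extend by $z$ to states of $I$.

A *cluster* consists of a nonempty set $P$, a context $z$, and a set $\Sigma$ of states of $I[z]$. We require that $\Sigma$ is connected by steps, and that every variable of $P$ is flipped by one of these steps.

At each constraint $v$, the tuples and circuits of the states owned by $v$ form a pattern on $P_v$. The other states of $\Sigma$ have their tuples at $v$ in $X$. A context is *good* if the face of every constraint fits its pattern. In a good context, all members of $\Sigma$ are states with their original owners and circuits.

The cluster is *solid* if its patterns are solid at small constraints and full at large ones. For example, one step between two states gives a solid cluster on one variable. Lemmas 3 and 4(a) give the following property of solid clusters.

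**(S)** Let $A$ be a delta-matroid on $P_v\cup F$, even binary if $v$ is large. If its projection on $P_v$ fits, then so does every nonempty face obtained by fixing $F$.

For any cluster, if the projection of $A$ fits, then (1) and connectivity show that $n_A(x\cup\tau)$ is the same for all $x\in X$. It therefore suffices to check solidity for one $x$. In particular, attaching a walk to a solid cluster leaves it solid.

### 3.3. Growing clusters

The procedures of this subsection stop at once if they meet a solution. They run in time polynomial in $m$ and the sizes of the given clusters. The number of states that they add is bounded by a polynomial in $m$ alone.

**Lemma 5** *Given a solid cluster on $P$ and a context $z_1$ that is not good, we can find a solid cluster on a proper superset of $P$.*

*Proof.* Let $z_0$ be the context of the cluster, and let $U=\Delta(z_0,z_1)$. If we ever meet a context strictly between $z_0$ and $z_1$, it replaces $z_0$ if it is good and $z_1$ otherwise, and we start again. This happens fewer than $m$ times. Let $I^+$ be the instance on $P\cup U$ with the other variables fixed as in $z_0$.

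*A cluster on $P\cup U$.* Some constraint does not fit under $z_1$. By (S), one of its sets $C(y)$ is independent in $I^+$. Thus some state $\sigma\cup z_0$, with $\sigma\in\Sigma$, has an exit in $U$. Flip it.

While the values outside $P$ do not form a context, the current circuit lies in $U$, and we flip an exit that differs from $z_1$. We reach a context other than $z_0$, so we may assume that it is $z_1$. This walk and the states $\sigma\cup z_0$ form a cluster $\Sigma^+$ on $P\cup U$. We attach walks to it until it is solid.

*Probes.* Suppose that $\Sigma^+$ fails to be solid at $v$, and write $X^+$ for the set $X$ of its pattern there. Exhaustive search or Lemma 4(b) gives a witness $A$ with an extra coordinate $j$. Its projection $A^*$ fits this pattern. We name the values of $j$ so that $j=1$ is independent, while every $x\in X^+$ extends to a member of $A$ only by $j=0$.

Let $I^*$ be $I^+$ with $A^*$ at $v$. It is covered by $\Sigma^+$. To *probe* a state or solution $y'$ of $I^*$, take the walk of Lemma 2 from $\Sigma^+$ to $y'$ or to a solution. Follow it while its members are states of both $I^+$ and $I^*$ with the same circuit.

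If this condition fails, we have reached a solution of $I^+$, or a state of $I^+$ owned by $v$ whose circuit is not a circuit of $A^*$. We attach the walk up to that point and call the probe *successful*. This adds a tuple to the pattern at $v$. If $v$ is large, it also raises the dimension of the span, by Lemma 4(b). So there are only $O(m)$ successful probes.

If the probe is unsuccessful, then $y'$ is a state of both instances with the same circuit. Applying (1) along the walk also gives:

**(∗)** If $t\in A^*$ equals $y'_v$, or $v$ owns $y'$ and $t$ arises from $y'_v$ by flipping an exit, then $t\cup\{j=1\}\notin A$.

*Finding a successful probe.* Use $A$ as the relation of $v$, and treat $j$ as one more variable outside $P$. In this part, fitting refers to the original cluster on $P$. All constraints fit under $(z_0,j=0)$. Also, $(z_1,j=0)$ is a context, since some member of $X^+$ agrees with $z_1$.

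Start from $(z_0,j=0)$ and flip $j$. We maintain that all constraints fit except possibly one, $w$, which fitted before its variable $i$ was flipped. Let $u$ be the current values of the variables of $w$ outside $P$.

Suppose that $u$ is dependent. Its unique circuit contains $i$, and it contains a variable $e\ne i$ that differs from $(z_1,j=0)$. For $i=j$ this holds because $j=1$ is independent. Otherwise it holds because $i$ already has its value in $z_1$. Flip $e$. Applying (1) to $i$ and to $e$ shows that $w$ has the same face as before $i$ was flipped. If $e\ne j$, continue with the other constraint containing $e$.

Each variable of $U$ is flipped at most once, so the process ends in one of two ways. Let $z'$ be the final values on $U$.

1. We have $j=1$, and $u$ is independent. Consider the face of $w$ in which $P_w$ and $i$ are left unfixed. If its projection on $P_w$ fits, then all constraints fit, by (S). For $\sigma\in\Sigma$ not owned by $v$, the state $\sigma\cup z'$ of $I^*$ violates (∗), so its probe succeeds. If the projection does not fit, some $C(y)$ is independent in this face. Then $i$ lies in the circuit of $y\cup(u+i)$, so $y\cup u$ satisfies $w$. Choose $\sigma\in\Sigma$ owned by $w$ with tuple $y$. Now $\sigma\cup z'$ is a solution of $I^*$, and its probe succeeds.

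2. The coordinate $j$ was flipped back. Then $z'\ne z_0$, and all constraints fit under $(z',j=0)$. Probe $\sigma\cup z'$ for every $\sigma\in\Sigma$, stopping at the first success. Suppose that none succeeds. If $v$ owns $\sigma$, then by (∗) the exits of $\sigma\cup z'$ in $P$ are exactly those of $\sigma$. This also holds in $I^+$, so the true relation of $v$ fits under $z'$. If $P_v$ is empty, it fits because $v$ is satisfied in these states. Hence $z'$ is good. It lies strictly between $z_0$ and $z_1$, and we start again. ∎

**Lemma 6** *Given solid clusters on intersecting sets $P$ and $Q$, we can enlarge one of them or find a solid cluster on $P\cup Q$.*

*Proof.* Choose $e\in P\cap Q$ and states $\sigma\in\Sigma_P$, $\tau\in\Sigma_Q$ with exit $e$. Together with its context, $\tau$ determines a context $z_1$ for $P$. By Lemma 5 we may assume that $z_1$ is good. Then $\sigma\cup z_1$ determines a context $z_2$ for $Q$, which we may also assume good. These contexts agree outside $P\cup Q$. Take $\Sigma_P$ under $z_1$ and $\Sigma_Q$ under $z_2$, and connect them by Lemma 2. This gives a cluster on $P\cup Q$.

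Fix a constraint $v$ meeting $P\cup Q$. Let $A$ be a one-coordinate extension whose projection fits the new pattern, even binary if $v$ is large. Let $\ell$ be an independent literal on the extra coordinate. Let $\rho$ be the part of $\sigma$ on $P_v\setminus Q$, and $\rho'$ the part of $\tau$ on $Q_v\setminus P$.

The face of $A$ given by $\rho$ has a projection fitting the old pattern on $Q_v$. So if $\rho\cup\{\ell\}$ is independent, (S) shows that some member of the new set $X$ extends by $\ell$. The same holds for $\rho'$.

Finally, some $x\in X$ contains $\rho\cup\rho'$: take the tuple of $\tau\cup z_2$ at $v$, flipped at $e$ if $v$ is the owner. The set $x\cup\{\ell\}$ contains at most one circuit. If both $\rho\cup\{\ell\}$ and $\rho'\cup\{\ell\}$ were dependent, that circuit would be $\{\ell\}$, which is impossible. So the cluster is solid, using Lemma 4(b) at large constraints. ∎

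An *envelope* of a pattern is a delta-matroid $\hat Y\supseteq Y$ each of whose members contains some $C(y)$.

**Lemma 7** *By attaching walks to a solid cluster, we can ensure that its patterns at small constraints have envelopes.*

*Proof.* A *witness* for a tuple $t$ on $P_v$ is an assignment of $I[z]$ that extends $t$ and satisfies all constraints other than $v$. The members of $Y$ have witnesses.

Given witnesses for $t,t'$ and a variable $e\in\Delta(t,t')$, replace $v$ by a unary constraint demanding $t'_e$ and by free constraints on its other variables. Walking from the first witness toward the second produces a witness for some $t+\{e,f\}$ with $f\in\Delta(t,t')$. By repeating this, we enlarge $Y$ to a delta-matroid whose members have witnesses.

If one of these members contains no $C(y)$, walk in $I[z]$ from $\Sigma$ toward its witness. We reach a state owned by $v$ with a new circuit. Attach this walk and recompute all envelopes. This happens at most $2^k$ times for each small constraint. ∎

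### 3.4. Resetting one constraint

Let $R$ be a delta-matroid, and let $W$ be a nonempty family of disjoint nonempty sets of its coordinates, called *classes*. Each class $c$ has a solid pattern, with sets $Y_c$ and $X_c$, and a delta-matroid $\hat Y_c\supseteq Y_c$.

A tuple *holds* $c$ if its part on $c$ lies in $\hat Y_c$. It is *tame* on $c$ if that part is within distance one of $\hat Y_c$. A set $S\subseteq W$ is *realizable* if some member of $R$ holds all its classes.

We call $(R,W)$ *regular* if every class $c$ has a set $S_c\subseteq W-c$ with the following property. Take the members of $R$ that hold $S_c$ and are tame on all classes other than $c$. Their parts on $c$ form a relation that fits the pattern of $c$.

**Lemma 8** *If $(R,W)$ is regular, the realizable sets are the independent sets of a matroid. Suppose that $x\in R$ holds a basis $H$, and that its part on a class $p\notin H$ lies in $X_p$. Then every $\gamma\in R$ has a set $H'\subseteq H$ such that replacing the parts of $\gamma$ on $H'+p$ by those of $x$ gives a member of $R$.*

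*Proof.* Give each class a new bit, and put
$$K_c=\{(t,0):t\in\hat Y_c\}\cup\{(t+a,1):t\in\hat Y_c,\ a\in c\}.$$
This is the sum modulo 2 of $\hat Y_c\times\{0\}$ and the delta-matroid formed by the zero tuple and the tuples with ones exactly on the new bit and one $a\in c$. Such a sum is a composition with parity relations, so $K_c$ is a delta-matroid.

Let $R^S$ be the composition of $R$ with all $K_c$, $c\in S$. Let $0_S$ set the bits of $S$ to zero. Regularity says that Lemma 3 applies to $R^{W-c}$ with $\rho=0_{S_c}$. Below, $\tau$ is an independent partial tuple of $R$ outside the classes, and $R_\tau$ is its face.

*Step 1: $S$ is realizable in $R_\tau$ exactly when $\lambda=0_S\cup\tau$ is independent in $R^W$.* Independence clearly implies realizability. Conversely, let $\lambda$ extend to a member of $R^S$. By regularity, some members of $R^S$ are tame on all classes outside $S$. Choose one with as many literals of $\lambda$ as possible.

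If it misses a literal, the exchange axiom gives a member containing a larger subset $\lambda'\subseteq\lambda$. This member is still tame except possibly on one class $c\notin S$. In that case $\lambda'$ is independent in $R^{W-c}$. By Lemma 3 it remains independent after adding a tuple of $X_c$, which restores tameness. This contradicts our choice.

Step 1 shows that the sets realizable in $R_\tau$ form a matroid. It also shows that they can be realized by members that are tame on all classes.

*Step 2: if $W'$ is a circuit of this matroid, then $(R_\tau,W')$ is regular with $S_c=W'-c$.* Put $S=W'-c$. Let $B$ be the composition of $R_\tau$ with the relations $\hat Y_d$, $d\in S$. By Step 1 and Lemma 3, every tuple of $X_c$ extends to a member of $B$ that is tame on the remaining classes. It remains to show that $C(y)$ is dependent in $B$ for every $y\in Y_c$.

Choose such a tame member $(y+b)\cup w$, with $b$ in $C(y)$. Since $W'$ is not realizable, $y$ is dependent in $B$. So the unique circuit $C'$ of $y\cup w$ lies in $y$. For each $a$ in $C'$, the set $(y+a)\cup0_S\cup\tau$ is independent in $R^{W-c}$.

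On the other hand, $y\cup0_S\cup\tau$ is dependent there. By Lemma 3 it contains a circuit meeting $c$ in $C(y)$. Hence $a$ lies in $C(y)$, and $C'\subseteq C(y)$.

*Step 3: resetting.* Replace $W$ by the circuit in $H+p$. We fix the coordinates outside the classes to their values in $\gamma$, one at a time, passing to faces of $R$ and shrinking $W$. We maintain that $W$ is a circuit, that $p\in W\subseteq H+p$, and that the part $x_W$ of $x$ on the classes is independent. Step 2 preserves regularity. When no outside coordinate remains, $H'=W-p$ is as required.

Let $\ell$ be the next literal of $\gamma$. If $x_W\cup\{\ell\}$ is independent, then $W-p$ is realizable in $R_\ell$ and $W$ is not. We replace $W$ by the resulting circuit through $p$.

Suppose that $x_W\cup\{\ell\}$ is dependent. We claim that no $W-c$ is realizable in $R_\ell$. Consider the instance with two constraints: the projection of $R$ on the classes, and $\prod_{c\in W}\hat Y_c$. It has no solution. Every variable is an exit of some state, because $S_c=W-c$ and the sets $C(y)$ cover $c$. So Lemma 2 connects all its states.

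By (1), the value $n_R(y\cup\{\ell\})$ is therefore the same for all states $y$ owned by the second constraint. For the state $x_W$ this value is positive. A tame realization of $W-c$ in $R_\ell$ would give such a state with value zero. This proves the claim.

In particular, $x_{W-p}\cup\{\ell\}$ is dependent. The unique circuit of $x_W\cup\{\ell\}$ thus avoids $p$. It meets some other class $q$, since $\ell$ is independent. Then $x_{W-q}\cup\{\ell\}$ is independent. In $R_\ell$, the set $W-q-p$ is realizable and $W-q$ is not. We replace $W$ by a circuit through $p$ in $W-q$. ∎

### 3.5. The search

**Lemma 9** *Let $y_0$ be a state owned by a unary constraint $r$. In polynomial time we can find a solution or correctly report the following statement.*

***(D)** For every solution $g$, there is an assignment that violates only $r$ and agrees with $g$ on all variables of free constraints.*

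*Proof.* We keep a collection of disjoint solid clusters, with envelopes supplied by Lemma 7. It is initially empty. We stop whenever a solution appears.

A run processes a queue of states, beginning with $y_0$. For a state $y$, first create a one-variable cluster for each exit that lies in no cluster. Then consider each cluster $P$ containing an exit of $y$, and let $z$ be the part of $y$ outside $P$.

- If $z$ is not good, apply Lemma 5. Apply Lemma 6 until the clusters are disjoint, and restart the run.
- If $z$ is good but $y|_P\notin\Sigma$, make $z$ the context of the cluster. Attach $y|_P$ by Lemma 2, and restart the run.
- Otherwise perform a *round* in $P$, forming the states $\sigma\cup z$ for all $\sigma\in\Sigma$. Queue such a state with a small owner unless a state with the same owner and the same tuple there has been queued. Queue those with large owners only in the first round in $P$ of this run.

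At most $m$ one-variable clusters are ever created, so there are $O(m^2)$ enlargements and unions. In the second case $y|_P=y_0|_P$, so that case occurs at most once between changes to $P$. Each operation adds polynomially many states, and the length of each run is polynomial. Thus the procedure takes polynomial time.

Suppose that a run finishes. We prove (D), considering only the clusters that had a round in this run. Every queued state restricts to a member of $\Sigma$ on each of them. Indeed, this holds for $y_0$ by the first round in that cluster.

Fix a constraint $v\ne r$ meeting these clusters. Its classes are the nonempty sets $P_v$. For a queued state $y$, let $H(y)$ consist of the classes $P_v$ such that $v$ owns $y|_P$. Put $H=H(y_0)$.

Passing from a state to one formed in its round adds a class to $H(y)$ if $v$ becomes the owner. It removes a class if $v$ ceases to be the owner, and otherwise leaves $H(y)$ unchanged. If $v$ owns $y$, the circuit of $y$ is a union of pattern circuits from classes in $H(y)$.

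We claim that, **if $v$ owns a queued state $y$, no member of $R_v$ contains a pattern circuit in every class of $H(y)$.**

Let $v$ be small, and suppose that $\gamma$ is such a member. Among the queued states owned by $v$ with this set $H(y)$, choose one with the most classes whose current pattern circuit is contained in $\gamma$. Its whole circuit is not contained in $\gamma$. So it has an exit in a class whose pattern circuit is not contained in $\gamma$. The round in that cluster improves our choice, a contradiction.

For large $v$ we prove more. Let $L'\subseteq L(R_v)$ be spanned by the circuits of the queued states owned by $v$. Let $L_0$ be spanned by the $|H|$ pattern circuits of $y_0$ at $v$. Order the classes by their first rounds. The circuits from the first round for $c$ have parts on $c$ that span $L_c$, and their parts on later classes lie in $L_0$. Induction gives
$$L'+L_0=\bigoplus_c L_c.$$
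So $L'$ has codimension at most $|H|$ in this sum. Nonzero vectors from $|H(y)|=|H|+1$ different spaces $L_c$ therefore span a nonzero vector of $L'$. No member of $R_v$ contains all of them, which proves the claim.

We now prepare to apply Lemma 8. For small $v$, use the given patterns and envelopes.

For large $v$, the face on $c$ in every good context is the relation $A_c$ of Lemma 4(a). Use the pattern of all tuples at distance one from $A_c$, with their circuits, so that $X_c=A_c$. Let $\hat Y_c$ consist of all tuples of the other parity. Each of them contains a nonzero vector of $L_c$, so the stronger form of the claim applies.

This larger pattern is solid. Indeed, a fitting relation has no member $t\notin A_c$. Otherwise, take a nearest member of $A_c$ and flip one coordinate toward $t$. Since $t$ does not contain the resulting circuit, a second flip toward $t$ gives a nearer member. A fitting projection is thus even, so in the exchange axiom the extra coordinate must be flipped alone. This gives solidity.

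In both cases, $H(y)$ is unrealizable when $v$ owns $y$, and is realized by $y_v$ otherwise. Every class $c$ contains an exit of some queued state $y$ owned by $v$. The context of $y$ for that cluster is good. Together with the claim, this gives regularity with $S_c=H(y)-c$.

Whenever $H(y)$ changes along a sequence of rounds, it passes between an independent set and a dependent set with one more class. So its span never changes. Every class belongs to some $H(y)$, and hence $H$ is a basis. Lemma 8 therefore applies with $x=(y_0)_v$.

Now let $g$ be a solution. Call the owner of $y_0|_P$ the *holder* of $P$. Give each constraint $v\ne r$ the tuple $g_v$, and mark the cluster containing the variable of $r$. Its holder is $r$.

Suppose that a marked cluster has a constraint $v$, other than its holder, whose tuple differs from $y_0$ on that cluster. Reset this part by Lemma 8, and mark the clusters of $H'$. Their holder is $v$, and it has just reset them. Values change only to those of $y_0$, so the process ends.

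At the end, each constraint other than $r$ is satisfied by the assignment equal to $y_0$ on the marked clusters and to $g$ elsewhere. Free constraints own no states, so their variables lie in no cluster. This proves (D). ∎

### 3.6. Instances without solutions

Fix a state $y_0$ of an instance $N$. For a set $Z$ of variables containing an exit of $y_0$, let $N_Z$ be obtained by fixing all other variables as in $y_0$.

**Lemma 10** *Given a state $y_0$ of an instance $N$ without solutions, we can find in polynomial time all variables that are exits of states, and one such state for each.*

*Proof.* We maintain a set $Z$ and a connected set $\Lambda\ni y_0$ of states of $N_Z$ whose exits cover $Z$. We start with one step from $y_0$. If a member of $\Lambda$ has an exit outside $Z$ in $N$, we add that variable and that step. Assume that none has.

For a constraint $v$ and a variable $j\notin Z$ of $v$, let $N^*$ be $N_Z$ with $j$ projected out at $v$ instead of fixed. A solution of $N^*$ is a state of $N$ with exit $j$. Walking toward it from $y_0$ lets us enlarge $Z$.

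Conversely, suppose that some state of $N$ has an exit outside $Z$, and walk toward it from $y_0$. The first state with an exit outside $Z$ solves one of the instances $N^*$. It therefore suffices to solve each $N^*$.

A state of $N_Z$ that does not solve $N^*$ is a state of $N^*$ with the same circuit. This has two consequences.

(i) A walk in $N^*$ from $\Lambda$ to a solution ends with a tuple at $v$ whose parity differs from $\pi(y_0)_v$.

(ii) The instance $N^*$ is covered by $\Lambda$. By Lemma 2, a state of $N^*$ whose parity vector differs from $\pi(y_0)$ lets us find a solution.

To *release* a state, split one of its exits into two copies $e',e''$. Add the constraint $e'+e''+\rho\equiv0\pmod 2$ and a free constraint on $\rho$. With $\rho=1$, the state extends to a satisfying assignment. Conversely, a satisfying assignment gives a solution or a state with the same owner.

*Large $v$.* In $N_Z$, unfix $j$ at $v$ and attach it to a unary constraint $r$ demanding the flipped value. Release $y_0$ and apply Lemma 9. If $N^*$ has a solution, it extends with $\rho=0$, and (D) would give a solution of $N_Z$. So the search succeeds. Since $R_v$ is even and $j$ is flipped, its result is a solution of $N^*$ or a state as in (ii).

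*Small $v$.* Try each $y\in\Lambda$ and each tuple $t$ allowed at $v$ in $N^*$ whose parity differs from $\pi(y_0)_v$. Release $y$ unless its owner is $v$, and then delete $v$.

While some variable $e$ of $v$ differs from $t$, attach to $e$ a unary constraint $r$ demanding $t_e$. Attach unary constraints fixing the variables of $v$ that agree with $t$, and free constraints to the others. Apply Lemma 9 and continue from its result, abandoning the trial if it reports (D). A completed trial gives a solution of $N^*$ or a state as in (ii).

We show that some trial is completed if $N^*$ has a solution. Choose $y\in\Lambda$ and a solution $g$ minimizing $d=|\Delta(y_v,g_v)|$. After replacing $g$ by the end of a walk from $y$ toward it, (i) shows that $t=g_v$ is tried.

Suppose that this trial is abandoned at $e$. Apply (D) to $g$, with $\rho=0$ if $\rho$ is present. We obtain an assignment $y'$ of $N^*$ that satisfies all constraints other than $v$ and has $y'_v=t+e$. It differs from $y$ on only $d-1$ variables of $v$, so it is not a solution. Thus it is a state owned by $v$, and $\pi(y')\ne\pi(y)$.

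Apply Lemma 1 to $y$ and $y'$ along a walk inside $\Lambda$, and then flip an exit to shrink their difference. Repeat. The two states cannot meet, because their parity vectors differ. We therefore reach a solution whose difference from some member of $\Lambda$ is contained in $\Delta(y,y')$. This contradicts the minimality of $d$. ∎

**Lemma 11** *Let $N$ be a covered instance without solutions, $q$ a unary constraint, and $v\ne q$ a small constraint. In polynomial time we can list the tuples at $v$ of the states owned by $q$, and find one state for each.*

*Proof.* We may assume that $v$ has a variable, so we know a state owned by $v$. For $x\in R_v$, let $N^x$ be $N$ with $R_v$ replaced by $\{x\}$. It has no solution.

To process a state $y$ owned by $v$, take each exit $e$ and put $x=y_v+e$. Then $y$ is a state of $N^x$. Lemma 10 finds a state owned by $q$ with tuple $x$ at $v$, if one exists. For each variable $f$ of $v$, it also finds a state owned by $v$ with tuple $x+f$, if one exists. Process one state owned by $v$ for each tuple found.

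By Lemma 2, every state of $N$ is reached by a walk from the first one. Along a walk, the tuple at $v$ changes only through the transitions $y_v\to x\to x+f$ just considered. So the list is complete. ∎

### 3.7. Proof of Theorem 2

Split every variable into two copies, each attached to a free constraint. This instance has an immediate solution. Restore the variables one at a time. Each previous solution gives a solution or a state of the next instance. It therefore suffices to solve an instance $I$ given a state $y_0$.

We maintain a set $Z$ such that $I_Z$ is covered and has no solution. Initially $Z$ consists of one exit of $y_0$, unless flipping it already solves $I$.

*Choosing the next variable.* Split each variable outside $Z$, and attach both copies to unary constraints demanding its value in $y_0$. This instance has no solution, so Lemma 10 applies. If no copy is an exit, then $I$ has no solution, since a walk from $y_0$ toward a solution would have to leave $Z$.

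Otherwise, walk from $y_0$ toward a state with such an exit, stopping when one first appears. We obtain a state of $I_Z$, with owner $u$, that has an exit $h\notin Z$ in $I$. Let $u'$ be the other constraint containing $h$. The instance $I_{Z+h}$ is covered, so it remains to solve it.

*Two auxiliary instances.* Split $h$ in $I_{Z+h}$.

- In $N$, fix the copy at $u'$ to its old value, and attach the copy at $u$ to a unary constraint $q$ demanding the old value.
- In $J$, fix the copy at $u$ to the flipped value, and attach the copy at $u'$ to a unary constraint $q'$ demanding the old value.

The instance $N$ is covered and has no solution. The solutions of $J$ correspond to the states of $N$ owned by $q$. They exist, and by Lemma 2 they all have the same parities at the original constraints. Lemma 11 lists their tuples at every small constraint, with witnesses.

Since $I_Z$ has no solution, the solutions of $I_{Z+h}$ correspond to the states of $J$ owned by $q'$. We look for such a state.

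*Trials.* For each small constraint $v$ and each tuple $t$ allowed by $v$ in $J$, choose a solution $b$ of $J$ whose tuple $x=b_v$ is nearest to $t$. For each $f\in\Delta(x,t)$ such that $x+f$ is allowed, restrict $v$ to its tuples between $x+f$ and $t$. The restricted relation is a delta-matroid.

All its tuples are strictly nearer to $t$ than $x$ is, so the restricted instance has no solution. It has $b$ as a state. Apply Lemma 10. If the variable of $q'$ is an exit, we obtain a state owned by $q'$, and hence a solution of $I$.

*Completeness.* Suppose that $I_{Z+h}$ has a solution $g$. The parities of its tuples have even sum, since each variable occurs twice. For a solution of $J$, the corresponding sum over the original constraints is odd, since the copies of $h$ differ. So some constraint $v$ has different parities in the two. Its relation is not even, and hence $v$ is small.

Consider $t=g_v$, with the chosen $b$ and $x$. Walk in $J$ from the state $g$ toward $b$. The walk ends at a solution whose tuple at $v$ lies between $t$ and $x$, and therefore equals $x$. The parity vector has changed at $v$, so the last step entered $v$ through some $f\in\Delta(x,t)$. In particular, $x+f$ is allowed.

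For this $f$, the assignment $g$ is a state of the restricted instance owned by $q'$. That trial succeeds.

If all trials fail, $I_{Z+h}$ has no solution, and we add $h$ to $Z$. There are at most $m$ such stages, each making polynomially many calls to Lemmas 10 and 11. ∎

## References

Bouchet, A. (1988). Representability of Δ-matroids. In *Combinatorics (Eger, 1987)*, Colloq. Math. Soc. János Bolyai 52, pages 167–182.

Bouchet, A. (1997). Multimatroids I. Coverings by independent sets. *SIAM J. Discrete Math.*, 10(4):626–646.

Bouchet, A. and Cunningham, W. H. (1995). Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Math.*, 8(1):17–32.

Cornuéjols, G. (1988). General factors of graphs. *J. Combin. Theory Ser. B*, 45(2):185–198.

Dalmau, V. and Ford, D. (2003). Generalized satisfiability with limited occurrences per variable: a study through delta-matroid parity. In *MFCS 2003*, pages 358–367.

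Darmann, A., Pferschy, U., Schauer, J., and Woeginger, G. J. (2011). Paths, trees and matchings under disjunctive constraints. *Discrete Applied Math.*, 159(16):1726–1735.

Edmonds, J. (1965). Paths, trees, and flowers. *Canadian J. Math.*, 17:449–467.

Feder, T. (2001). Fanout limitations on constraint systems. *Theoret. Comput. Sci.*, 255:281–293.

Feder, T. and Ford, D. (2006). Classification of bipartite Boolean constraint satisfaction through delta-matroid intersection. *SIAM J. Discrete Math.*, 20(2):372–394.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Geelen, J. F., Iwata, S., and Murota, K. (2003). The linear delta-matroid parity problem. *J. Combin. Theory Ser. B*, 88:377–398.

Kazda, A., Kolmogorov, V., and Rolínek, M. (2018). Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Trans. Algorithms*, 15(2). arXiv:1602.03124.

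Lovász, L. (1980). Matroid matching and some applications. *J. Combin. Theory Ser. B*, 28:208–236.

Lovász, L. and Plummer, M. D. (1986). *Matching Theory*. North-Holland.

Schaefer, T. J. (1978). The complexity of satisfiability problems. In *STOC 1978*, pages 216–226.

Viana, L. A. and Campêlo, M. *The Least-Dependency Constrained Spanning Tree Problem*. Universidade Federal do Ceará.

Viana, L. A. C., Campêlo, M., Sau, I., and Silva, A. (2020). A unifying model for locally constrained spanning tree problems. arXiv:2005.10328.

Zhang, R., Kabadi, S., and Punnen, A. (2011). The minimum spanning tree problem with conflict constraints and its variations. *Discrete Optimization*, 8(2):191–205.
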